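\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb F_q}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bV}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\type}{type}

\begin{document}

\title{From Exact Repair to Mixed-Alphabet Codes\\ Without Parity-Check Matrices}
\author{Claude}
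\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,k,\ell)$ MDS array code can often rebuild $h$ failed nodes by downloading only part of the data held by $d$ helpers. Zhang, Li, and Hu bounded this download from below by attaching two mixed-alphabet codes to each centralized linear repair scheme. Their main theorem controls the size and distance of a null-space code and, when $h\le k$, of a row-space code.

We give a shorter proof that works with codewords instead of parity-check matrices. The null-space code consists of the stored codewords on which every helper sends zero, and each word of the row-space code is a linear relation among the nodes. All four estimates then follow in a few lines from the definition of an MDS code, for any helper set. We also reprove the resulting linear-programming bound, which is computable in polynomial time for fixed $\ell$, with one sum of squares in place of characters and the MacWilliams transform. As a by-product, this bound holds for nonlinear codes and nonlinear repair, provided that each helper's message is a uniformly distributed string of field symbols.
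\end{abstract}

\section{Introduction}
\label{sec:intro}

An $(n,k,\ell)$ maximum distance separable (MDS) array code over $\Fq$ spreads $k\ell$ data symbols over $n$ nodes, $\ell$ symbols per node, so that the data can be read from any $k$ nodes. When nodes fail, a repair center rebuilds them from messages sent by helper nodes. The total length of these messages is the repair bandwidth, and $\ell$ is the sub-packetization.

The cut-set bound~\cite{DGW10} limits the bandwidth for every $\ell$, but high-rate codes that meet it at all nodes by linear repair need very large $\ell$~\cite{AG19}. The survey~\cite[Open Problem~9]{RBS22} asks how bandwidth, sub-packetization, and field size trade off in general.

Several lower bounds address fixed $\ell$. Guruswami and Wootters~\cite{GW16} proved one for scalar MDS codes repaired linearly over a subfield, and Dau and Milenkovic~\cite{DM17} sharpened it. For array codes, Liu and Wu~\cite{LW26} and Wu~\cite{Wu26} obtained bounds by counting projective points. Zhang, Li, and Hu~\cite{ZLH26} then found a common source for such results. Their auxiliary-code reduction~\cite[Theorem~4]{ZLH26} turns a linear repair scheme into two mixed-alphabet codes, so that upper bounds on codes become lower bounds on bandwidth. Their principal application is a Delsarte-type linear program (LP), which Kurz~\cite{Kur26} has since used as a benchmark.

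The only proof of the reduction that we know is the original one. It is elementary, and it works throughout with a parity-check matrix and a repair matrix. In this paper we show that the proof becomes shorter when both matrices are dropped.

\subsection{Our contributions}

Consider the centralized repair of $h$ nodes from $d\ge k$ helpers with bandwidth $\beta$. Put $r=h+d-k$ and $\alpha=d\ell-\beta$. If all surviving nodes help, then $r=n-k$.

\paragraph{Result 1: a direct proof of the reduction.}
For a linear MDS array code and a linear repair scheme, the null-space code $\cA$ and the row-space code $\cB$ of~\cite{ZLH26} satisfy
\[
 |\cA|\ge q^{\alpha-(r-h)\ell},\qquad d_{\min}(\cA)\ge r+1,
\]
and, provided that $d\ge r$,
\[
 |\cB|=q^{h\ell},\qquad d_{\min}(\cB)\ge d-r+1.
\]
This is the main theorem of~\cite{ZLH26}, restated as Theorem~\ref{thm:main}. Our whole proof is the two paragraphs proving Lemmas~\ref{lem:A} and~\ref{lem:B}.

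\paragraph{Result 2: a character-free proof of the LP bound.}
We derive the LP lower bound of~\cite[Theorems~16 and~18]{ZLH26} for linear repair, with the same value, the same exact type compression, and the same running time for fixed $\ell$ (Theorem~\ref{thm:lp}).

\paragraph{Result 3: balanced nonlinear repair.}
The LP bound needs no linearity of the code or the scheme if each helper sends a fixed number of symbols of $\Fq$ and all values of its message are equally frequent (Proposition~\ref{prop:nonlinear}). Results~1 and~2 do not depend on this extension.

\subsection{Technical overview}

In an MDS code, arbitrary contents of $k$ nodes extend to \emph{exactly one} codeword. Each half of this statement handles one auxiliary code.

Uniqueness handles $\cA$. Requiring every helper to send zero imposes $\beta$ equations on a code of dimension $k\ell$. The solutions vanish on the failed nodes, so their restrictions to the helpers inherit the MDS distance.

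Existence handles $\cB$. Each nonzero combination of the repair equations is a relation among the failed nodes and some helpers. Since no $k$ nodes satisfy a relation, it must involve more than $k-h$ helpers. Table~\ref{tab:compare} lists what these observations replace.

\begin{table}[ht]
\centering\small
\caption{The two proofs, step by step. Lemma numbers refer to~\cite{ZLH26}.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXp{0.27\linewidth}@{}}
\toprule
Step & Original proof & This paper\\
\midrule
Unused nodes & Build a new parity-check matrix, recheck the MDS property, factor the repair matrix (Lemma~1) & Not needed\\
\addlinespace
Code $\cA$ & Bound the image of a syndrome map, then use independence of parity-check blocks (Lemma~2) & A subcode cut out by $\beta$ equations\\
\addlinespace
Code $\cB$ & Two invertibility arguments, for size and for distance (Lemma~3) & One relation gives both\\
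\addlinespace
LP constraints & Characters, a dual code, and a MacWilliams transform (Lemmas~11 and~12) & One sum of squares\\
\bottomrule
\end{tabularx}
\end{table}

The ingredients have precedents. Con and Tamo~\cite[Observation~2.1]{CT21} characterize repair by the property that codewords with equal messages agree on the failed node. Our dimension count is the usual one for subspace subcodes~\cite{HMS98,BGK17}. Reading repair equations as dual codewords, and bounding their weight by the dual distance, is the method of Guruswami and Wootters~\cite{GW16}; see~\cite{MBW17} for several failures. The sum of squares is Delsarte's idempotent argument~\cite{Del73} written in coordinates, and mixed-alphabet forms of his LP appear in~\cite{SS96,BHOS98}. The averaging and enumeration steps in Section~\ref{sec:LP} are those of~\cite{ZLH26}. Our part is to recognize that the reduction needs nothing beyond these standard observations.

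\subsection{Organization}

We fix the model in Section~\ref{sec:pre} and prove the reduction in Section~\ref{sec:reduction}. Section~\ref{sec:LP} treats the LP bound and its nonlinear extension, and Section~\ref{sec:conclusion} closes with a question.

\section{Preliminaries}
\label{sec:pre}

Write a codeword as $C=(C_1,\dots,C_n)$, where the column vector $C_i\in\Fq^\ell$ is the content of node~$i$, and write $C_J=(C_j:j\in J)$. A code $\cC\subseteq(\Fq^\ell)^n$ is an $(n,k,\ell)$ \emph{MDS array code} if
\begin{equation}
 \text{every assignment of contents to any $k$ nodes extends to exactly one codeword.}
 \tag{MDS}\label{eq:mds}
\end{equation}
Except in Section~\ref{sec:nonlinear}, $\cC$ is $\Fq$-linear, so its dimension is $k\ell$. Weights and distances count blocks, and a code with one word has minimum distance $\infty$.

Fix a set $\cH$ of $h\ge1$ failed nodes and a disjoint set $\cD$ of $d\ge k$ helpers. A \emph{linear repair scheme} is a family of $h\ell\times\ell$ matrices $(P_j:j\in\cD)$ such that
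\begin{equation}\label{eq:repair}
 C_\cH=\sum_{j\in\cD}P_jC_j\qquad\text{for all }C\in\cC.
\end{equation}
Helper $j$ conveys $P_jC_j$ using $b_j=\rank P_j$ symbols, and the \emph{bandwidth} is $\beta=\sum_j b_j$. With $r=h+d-k$ and $\alpha=d\ell-\beta$, we have
\begin{equation}\label{eq:parameters}
 |\cH\cup\cD|=k+r,\qquad \alpha-(r-h)\ell=k\ell-\beta,\qquad d-r=k-h.
\end{equation}

\section{Reduction to Mixed-Alphabet Codes}
\label{sec:reduction}

At coordinate $j\in\cD$, the two auxiliary codes use the alphabets $\bA_j=\ker P_j$ and $\bB_j=\operatorname{row}(P_j)$, of dimensions $\ell-b_j$ and $b_j$.

\subsection{The null-space code}

\begin{definition}[Null-space code]
A codeword $C\in\cC$ is \emph{silent} if $P_jC_j=0$ for all $j\in\cD$. Let
\[
 \cA=\{C_\cD: C\text{ is silent}\}\subseteq\prod_{j\in\cD}\bA_j.
\]
\end{definition}

\begin{lemma}\label{lem:A}
We have $\dim\cA\ge k\ell-\beta$ and $d_{\min}(\cA)\ge r+1$.
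\end{lemma}

\begin{proof}
The silent codewords are cut out of $\cC$ by $\beta$ linear equations, so they form a space of dimension at least $k\ell-\beta$. By uniqueness in~\eqref{eq:mds}, a nonzero codeword vanishes on at most $k-1$ nodes, so it is nonzero on at least $r+1$ of the $k+r$ nodes in $\cH\cup\cD$. If it is silent, these nodes are all helpers, because~\eqref{eq:repair} gives $C_\cH=0$. This proves the distance bound and shows that restricting to $\cD$ loses no dimension.
\end{proof}

\subsection{The row-space code}

\begin{definition}[Row-space code]
Let
\[
 \cB=\{(xP_j:j\in\cD): x\in\Fq^{1\times h\ell}\}\subseteq\prod_{j\in\cD}\bB_j.
\]
\end{definition}

\begin{lemma}\label{lem:B}
If $h\le k$, then $\dim\cB=h\ell$ and $d_{\min}(\cB)\ge k-h+1$.
\end{lemma}

\begin{proof}
Let $x\ne0$ and $J=\{j\in\cD:xP_j\ne0\}$. By~\eqref{eq:repair}, every codeword satisfies the nontrivial relation $xC_\cH=\sum_{j\in J}xP_jC_j$, which involves only the nodes in $\cH\cup J$. By existence in~\eqref{eq:mds}, any $k$ nodes can hold arbitrary contents, so $h+|J|>k$. Thus $|J|\ge k-h+1\ge1$, which gives both the distance bound and the injectivity of $x\mapsto(xP_j)_j$.
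\end{proof}

Rewriting the two lemmas by~\eqref{eq:parameters} gives the main theorem.

\begin{theorem}[Auxiliary-code reduction {\cite[Theorem~4]{ZLH26}}]
\label{thm:main}
Let a linear scheme repair $h$ nodes of a linear $(n,k,\ell)$ MDS array code over $\Fq$ from $d\ge k$ helpers with bandwidth $\beta$. Put $r=h+d-k$ and $\alpha=d\ell-\beta$. Then
\[
 |\cA|\ge q^{\alpha-(r-h)\ell},\qquad d_{\min}(\cA)\ge r+1.
\]
If $d\ge r$, then also
\[
 |\cB|=q^{h\ell},\qquad d_{\min}(\cB)\ge d-r+1.
\]
\end{theorem}

\begin{remark}[These are the codes of~\cite{ZLH26}]
That paper takes $n=h+d$, defines $\cC$ by $\sum_iH_iC_i=0$, and specifies a scheme by a matrix $M$ with $MH_\cH$ invertible, where $H_\cH=[H_i]_{i\in\cH}$. Its recovery formula is~\eqref{eq:repair} with
\[
 P_j=-(MH_\cH)^{-1}MH_j.
\]
It builds $\bA_j$, $\bB_j$, and $\cB$ from $MH_j$ rather than $P_j$, and the common invertible factor changes none of them. Its null-space code consists of the $u\in\prod_j\bA_j$ with $\sum_{j\in\cD}H_ju_j=0$, that is, those which become codewords when padded with zeros on $\cH$. This is our $\cA$, since silent codewords vanish on $\cH$. The Singleton, Hamming, Plotkin, and Griesmer consequences in~\cite[Section~4]{ZLH26} therefore follow as they do there.
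\end{remark}

\begin{remark}[Unused nodes]
Nodes outside $\cH\cup\cD$ play no role above, so the full-helper reduction~\cite[Lemma~1]{ZLH26} is not needed. It is also immediate in this language: deleting those nodes preserves both~\eqref{eq:mds} and~\eqref{eq:repair}.
\end{remark}

\section{Linear-Programming Bounds}
\label{sec:LP}

The proof of the main theorem is complete. We now derive its LP application, again from first principles.

\subsection{The mixed-alphabet LP}

Let $\bV=\prod_{i\in I}\Fq^{t_i}$, where $I$ is finite and all $t_i\ge1$. Coordinates of dimension zero affect neither size nor distance, and we always discard them. For $S,T\subseteq I$, put
\[
 K_T(S)=(-1)^{|S\cap T|}\prod_{i\in S\setminus T}(q^{t_i}-1).
\]
For $\omega\ge1$, let $U_q(\mathbf t,\omega)$ be the optimum of
\begin{equation}
\begin{array}{ll}
 \text{maximize} & \sum_T E_T\\[1mm]
 \text{subject to} & E_\emptyset=1,\quad E_T\ge0\text{ for all }T,\quad E_T=0\text{ for }0<|T|<\omega,\\[1mm]
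 & \sum_T E_TK_T(S)\ge0\text{ for all }S.
\end{array}
\tag{LP}\label{eq:lp}
\end{equation}

\begin{lemma}[Delsarte's inequalities]\label{lem:delsarte}
Let $u,v$ be independent, identically distributed elements of $\bV$, and let $p_T=\Pr[\supp(u-v)=T]$. Then
\[
 \widehat p_S:=\sum_Tp_TK_T(S)\ge0\qquad\text{for all }S\subseteq I.
\]
Consequently, every nonempty $\cR\subseteq\bV$ of minimum distance at least $\omega$ has $|\cR|\le U_q(\mathbf t,\omega)$.
\end{lemma}

\begin{proof}
Write $Q_i=q^{t_i}$, let $[\,\cdot\,]$ denote an indicator, and set
\[
 \kappa_S(u,v):=K_{\supp(u-v)}(S)=\prod_{i\in S}\bigl(Q_i[u_i=v_i]-1\bigr).
\]
Let $z$ be uniform on $\bV$ and independent of $u,v$. In each coordinate,
\[
 \Ex_z\bigl(Q_i[u_i=z_i]-1\bigr)\bigl(Q_i[v_i=z_i]-1\bigr)=Q_i[u_i=v_i]-1-1+1.
\]
Multiplying over $i\in S$ gives $\Ex_z\,\kappa_S(u,z)\kappa_S(v,z)=\kappa_S(u,v)$. Hence
\[
 \widehat p_S=\Ex_{u,v}\,\kappa_S(u,v)=\Ex_z\bigl(\Ex_u\,\kappa_S(u,z)\bigr)^2\ge0.
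\]
If $u,v$ are uniform on $\cR$, then $p_\emptyset=1/|\cR|$, so $E_T=|\cR|p_T$ is feasible with value $|\cR|$.
\end{proof}

\subsection{Type compression}

The \emph{type} of $T\subseteq I$ is the vector whose $s$-th entry counts the $i\in T$ with $t_i=s$. Let $\mathbf m$ be the type of $I$. There are $N(\mathbf x)=\prod_s\binom{m_s}{x_s}$ sets of type $\mathbf x$, each of size $|\mathbf x|=\sum_sx_s$. If $S$ has type $\mathbf y$, then expanding one coordinate at a time gives
\begin{equation}\label{eq:gf}
 \sum_{T\subseteq I}K_T(S)\prod_{i\in T}X_{t_i}=\prod_s(q^s-1-X_s)^{y_s}(1+X_s)^{m_s-y_s}.
\end{equation}
Let $\mathsf K_{\mathbf x}(\mathbf y)$ be the coefficient of $\prod_sX_s^{x_s}$ on the right. By the binomial theorem, this is the type kernel of~\cite{ZLH26}. With $\mathbf x$ and $\mathbf y$ ranging over types, let $U_q^{\mathrm{typ}}(\mathbf m,\omega)$ be the optimum of
\begin{equation}
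\begin{array}{ll}
 \text{maximize} & \sum_{\mathbf x}N(\mathbf x)e_{\mathbf x}\\[1mm]
 \text{subject to} & e_{\mathbf 0}=1,\quad e_{\mathbf x}\ge0\text{ for all }\mathbf x,\quad e_{\mathbf x}=0\text{ for }0<|\mathbf x|<\omega,\\[1mm]
 & \sum_{\mathbf x}e_{\mathbf x}\mathsf K_{\mathbf x}(\mathbf y)\ge0\text{ for all }\mathbf y.
\end{array}
\tag{TC-LP}\label{eq:tclp}
\end{equation}

\begin{proposition}[{\cite[Proposition~15]{ZLH26}}]\label{prop:compression}
We have $U_q(\mathbf t,\omega)=U_q^{\mathrm{typ}}(\mathbf m,\omega)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:gf}, substituting $E_T=e_{\type(T)}$ in~\eqref{eq:lp} gives exactly~\eqref{eq:tclp}. The program~\eqref{eq:lp} is invariant under the permutations of $I$ that preserve $\mathbf t$. Averaging over them brings any feasible solution to this form without changing its value.
\end{proof}

\subsection{The bound on repair bandwidth}

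As in~\cite{ZLH26}, we now count as helpers only the nodes that send something, so $1\le b_j\le\ell$. A \emph{profile} is a vector $\mathbf m=(m_1,\dots,m_\ell)$ of nonnegative integers with sum $d$. In the profile of a scheme, $m_s$ is the number of helpers with $b_j=s$. Put $\beta(\mathbf m)=\sum_ssm_s$ and $\mathbf m^A=(m_{\ell-1},\dots,m_1)$.

\begin{definition}[Admissible profile]
A profile $\mathbf m$ is \emph{admissible} if
\begin{align}
 U_q^{\mathrm{typ}}(\mathbf m^A,r+1)&\ge\max\{q^{k\ell-\beta(\mathbf m)},1\},\label{eq:testA}\\
 U_q^{\mathrm{typ}}(\mathbf m,d-r+1)&\ge q^{h\ell},\label{eq:testB}
\end{align}
where~\eqref{eq:testB} is required only if $d\ge r$. Let $\beta_{\mathrm{LP}}$ be the least $\beta(\mathbf m)$ over admissible profiles, or $+\infty$ if there are none.
\end{definition}

By~\eqref{eq:parameters}, these are the tests of~\cite{ZLH26}. Let $T_{\mathrm{LP}}(N)$ be the cost of solving a linear program whose numbers of variables and constraints are $O(N)$.

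\begin{theorem}[LP bound {\cite[Theorems~16 and~18]{ZLH26}}]\label{thm:lp}
Every linear scheme that repairs $h$ nodes of a linear $(n,k,\ell)$ MDS array code over $\Fq$ from exactly $d\ge k$ helpers has an admissible profile. In particular, $\beta\ge\beta_{\mathrm{LP}}$. For fixed $\ell$, one can compute $\beta_{\mathrm{LP}}$ in time $O_\ell\bigl(d^{\ell-1}T_{\mathrm{LP}}((d+1)^\ell)\bigr)$.
\end{theorem}

\begin{proof}
The alphabets of $\cA$ and $\cB$ have types $\mathbf m^A$ and $\mathbf m$. Theorem~\ref{thm:main} bounds the sizes of these codes from below, while Lemma~\ref{lem:delsarte} and Proposition~\ref{prop:compression} bound them from above. This gives~\eqref{eq:testA} and, for $d\ge r$, \eqref{eq:testB}.

To compute $\beta_{\mathrm{LP}}$, test all $\binom{d+\ell-1}{\ell-1}=O_\ell(d^{\ell-1})$ profiles. Each requires at most two programs~\eqref{eq:tclp}, with at most $(d+1)^\ell$ variables and $O((d+1)^\ell)$ constraints. Their coefficients are integers of $O(d\ell\log q)$ bits. Writing them down takes $O_\ell(1)$ arithmetic operations per coefficient, since raising $y_s$ by one multiplies~\eqref{eq:gf} by $(q^s-1-X_s)/(1+X_s)$.
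\end{proof}

\subsection{Balanced nonlinear repair}
\label{sec:nonlinear}

The two halves of~\eqref{eq:mds} remain useful without linearity. In place of $\cA$, we fix the messages and look at the stored contents. In place of $\cB$, we fix the failed contents and look at the messages. The latter form an orthogonal array, and we use Delsarte's duality between codes and such arrays~\cite{Del73,SS96}.

\begin{proposition}\label{prop:nonlinear}
Let $\cC\subseteq(\Fq^\ell)^n$ be any set satisfying~\eqref{eq:mds}. For $j\in\cD$, let $f_j:\Fq^\ell\to\Fq^{b_j}$, with $1\le b_j\le\ell$, take every value exactly $q^{\ell-b_j}$ times. Suppose that the \emph{transcript} $(f_j(C_j):j\in\cD)$ determines $C_\cH$ for $C\in\cC$. Then the profile of $(b_j)$ is admissible, so $\beta=\sum_jb_j\ge\beta_{\mathrm{LP}}$.
\end{proposition}

\begin{proof}
Some transcript is shared by at least $\max\{q^{k\ell-\beta},1\}$ codewords. Any two of them agree on $\cH$ and on at most $k-1$ nodes in all, so they differ on at least $r+1$ helpers. Their $j$-th blocks lie in one fiber of $f_j$, which we label by $\Fq^{\ell-b_j}$. Lemma~\ref{lem:delsarte} and Proposition~\ref{prop:compression} give~\eqref{eq:testA}.

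Now let $d\ge r$, that is, $h\le k$. All $q^{h\ell}$ values of $C_\cH$ occur, and they yield disjoint sets of transcripts. Fix a value that yields at most $q^{\beta-h\ell}$ transcripts. Apply Lemma~\ref{lem:delsarte}, with $t_j=b_j$, to the transcripts $u,v$ of two independent uniform codewords having this value. By Cauchy--Schwarz, $p_\emptyset\ge q^{h\ell-\beta}$.

We check that $E=\widehat p$ is feasible for~\eqref{eq:lp} with $\omega=k-h+1$. It is nonnegative, and $\widehat p_\emptyset=1$. If $0<|S|\le k-h$, then~\eqref{eq:mds} and the hypothesis on the $f_j$ make all $u_j,v_j$ with $j\in S$ independent and uniform, so $\widehat p_S=\Ex\,\kappa_S(u,v)=0$. Finally, the matrix $K=(K_T(S))_{T,S}$ satisfies
\[
 K=\bigotimes_{j\in\cD}\begin{pmatrix}1&q^{b_j}-1\\1&-1\end{pmatrix},
 \qquad\text{hence}\qquad K^2=q^\beta\,\mathrm{Id}.
\]
Therefore $\widehat pK=pK^2=q^\beta p\ge0$. The objective value is $(\widehat pK)_\emptyset=q^\beta p_\emptyset\ge q^{h\ell}$, and Proposition~\ref{prop:compression} gives~\eqref{eq:testB}.
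\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The reduction of Zhang, Li, and Hu for linear repair comes down to two facts about MDS codes: a nonzero codeword vanishes on fewer than $k$ nodes, and a nontrivial relation involves more than $k$ nodes. Their LP bound then follows from one sum of squares and one averaging step.

Our nonlinear extension uses the assumption of equal fibers twice, once to fix the alphabet sizes and once to make the messages uniform. We do not know whether $\beta\ge\beta_{\mathrm{LP}}$ holds for arbitrary helper functions $f_j:\Fq^\ell\to\Fq^{b_j}$.

\end{document}
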